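# Exact Facet Criteria for Star and Lifted Subtour Inequalities in the Adjacent Only Quadratic Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Adjacent Only Quadratic Minimum Spanning Tree Problem (AQMSTP) asks for a cheapest spanning tree when costs are paid for edges and for pairs of adjacent edges. Let $\mathcal A$ be the polytope of its linearization on a complete graph with $n\ge 6$ vertices. Pereira and da Cunha derived two families of facets of $\mathcal A$ from the star reformulation. We characterize all facets implied by that reformulation, with empty stars excluded. They are given by the facets of the convex hull of the nonempty stars at a vertex, with exactly two classes of exceptions. We prove two further necessary and sufficient facet criteria. One covers inequalities supported on a set of $3$ to $n-3$ vertices. The other covers subtour elimination constraints lifted by the two-edge paths that leave the subtour set and return to it. As a consequence, $\mathcal A$ has $2^{\Theta(n^3\log n)}$ facets, of which the star reformulation implies only $2^{O(n^2\log n)}$. An explicit subfamily of the lifted constraints is implied by a linear system of size $O(n^5)$.

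**Keywords:** quadratic minimum spanning tree problem, facets, Boolean quadric polytope, lifting, projection

## 1 Introduction

Let $G=(V,E)$ be a complete undirected graph on $n$ vertices. In the quadratic minimum spanning tree problem (QMSTP), a spanning tree pays for each of its edges and each pair of its edges, and the total is to be minimized. In the adjacent only case (AQMSTP), a pair is charged only if its edges share an endpoint. Both problems are NP-hard [1].

Each cost term of AQMSTP is determined by the tree edges at a single vertex. The star reformulation of Pereira, Gendreau and da Cunha [19] exploits this by assigning a variable to each set of edges with a common endpoint. Pereira and da Cunha [17] projected it onto the space of edge and product variables and studied the convex hull $\mathcal A$ of the feasible solutions in that space. Their two main theorems state that, for $n\ge6$, a family of inequalities on three vertices and a family of clique inequalities define facets. These families do not exhaust the projection, which leaves open which other projection cuts define facets.

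In this paper we answer that question and then study facets that the projection misses. For $n\ge 6$ we prove the following.

- An inequality in the variables of one star defines a facet of $\mathcal A$ if and only if it defines a facet of the convex hull of the nonempty stars and lies outside two classes of linearization constraints (Theorem 1). These are all the facets implied by the reformulation with nonempty stars (Corollary 4). They include all facet defining clique inequalities of Padberg [16] on three or more edges of a star, of which [17] treats the case $\alpha=1$.
- For $3\le |W|\le n-3$, an inequality supported on a vertex set $W$ defines a facet if and only if it defines a facet of the corresponding forest polytope and no two vertices are connected in all tight forests (Theorem 2). The other family of [17] arises for $|W|=3$.
- Every subtour elimination constraint lifts to facets by choosing, independently for each outside vertex, any vertex of an explicit polyhedron. No other lifting of this form defines a facet (Theorem 3).

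The families of [17] have $O(n2^n)$ members. Theorem 3 supplies $2^{\Omega(n^3\log n)}$ facets, which is the largest possible number up to the constant in the exponent (Theorem 4).

Section 2 fixes notation and reviews earlier work. Section 3 contains the polyhedral results, Section 4 deals with separation, and Section 5 concludes.

## 2 Literature Review

We write $ij$ for an edge, $E(S)$ for the edges with both endpoints in $S$, $\delta(S)$ for those with exactly one, and $x(E')=\sum_{e\in E'}x_e$. For a forest $F$, $N_F(v)$ is the set of neighbours of $v$, and $F[W]$ is the forest induced on $W$. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

### 2.1 AQMSTP Formulations

The spanning tree polytope $X$ is described [8] by $x\ge0$ and

$$x(E)=n-1,\tag{1}$$

$$x(E(W))\le |W|-1,\qquad W\subset V,\ 2\le|W|\le n-1.\tag{2}$$

Inequalities (2) are the subtour elimination constraints (SECs). For distinct $i,v,j$, the variable $y_{ivj}=y_{jvi}$ represents $x_{iv}x_{vj}$. Each forest thus determines a point $(x,y)$, and $\mathcal A$ is the convex hull of the points of the spanning trees.

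Identify a star at $v$ with its set $S\subseteq V\setminus\{v\}$ of other endpoints. The linear relaxation of the star reformulation [17, 19] requires $x\in X$ and, for each $v$, weights $t^v_S\ge 0$ with

$$\sum_S t^v_S=1,\qquad \sum_{S\ni i}t^v_S=x_{vi},\qquad \sum_{S\ni i,j}t^v_S=y_{ivj}.\tag{3}$$

The empty star is allowed in [17]. No spanning tree uses it, so we omit it, which can only strengthen the relaxation.

Let $\mathcal B^v$ be the convex hull of the nonempty stars at $v$, in the variables $x_{vi},y_{ivj}$. Adding the empty star gives the Boolean quadric polytope [16]. The projection $P^{\rm STAR}$ of the relaxation consists of the points $(x,y)$ with $x\in X$ whose restriction to each star lies in $\mathcal B^v$.

### 2.2 Known Inequalities

The following linearization constraints and clique inequalities are valid for $\mathcal B^v$:

$$y_{ivj}\le x_{vi},\tag{4}$$

$$x_{vi}+x_{vj}-y_{ivj}\le 1,\tag{5}$$

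$$\alpha\sum_{i\in M}x_{vi}-\sum_{ij\in E(M)}y_{ivj}\le\binom{\alpha+1}{2},\qquad M\subseteq V\setminus\{v\},\ \alpha=1,2,\dots\tag{6}$$

Padberg [16] proved that (6) defines a facet of the Boolean quadric polytope when $|M|\ge3$ and $1\le\alpha\le|M|-2$. He also proved that facets of that polytope remain facets when variables are added with zero coefficients.

Pereira and da Cunha [17, Theorem 1] showed that, for $n\ge6$, the strengthening

$$y_{ivj}+y_{vij}\le x_{vi}\tag{7}$$

of (4) defines a facet of $\mathcal A$. Their Theorem 2 asserts the same for (6) with $\alpha=1$. As stated in their manuscript, that theorem needs the extra hypothesis $|M|\ge3$; see the discussion after Corollary 2.

Several related polytopes have been studied. Lee and Leung [13] gave facets for forests with all products of edges. Buchheim and Klein [3] and Fischer and Fischer [9] described the spanning tree polytope with one product, using SECs strengthened by that product. For the symmetric quadratic traveling salesman problem, Fischer and Helmberg [10] studied (7), the triangle inequality

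$$x_{vi}+x_{vj}+x_{ij}-y_{ivj}-y_{vij}-y_{vji}\le1,\tag{8}$$

and SECs extended by two-edge paths. Later work on AQMSTP and QMSTP, such as [15, 18, 20], concentrates on lower bounds. We know of no facet results for $\mathcal A$ beyond those of [17].

## 3 Polyhedral study

We first introduce the lifted SECs, then prove the three facet criteria, and finally count the facets.

### 3.1 Valid inequalities

Let $2\le|W|\le n-1$ and $K=V\setminus W$. Given a vector $z^k\in\mathbb R^{E(W)}$ for each $k\in K$, consider

$$x(E(W))+\sum_{k\in K}\sum_{ij\in E(W)}z^k_{ij}\,y_{ikj}\le|W|-1.\tag{9}$$

In [3, 9] a single coefficient $z^k_{ij}$ is nonzero. In [10] all of them equal one, which relies on the vertices of a tour having degree two. For trees, the admissible coefficients form the polyhedron

$$Z_W=\{z\in\mathbb R^{E(W)}:\ z(E(S))\le|S|-1\ \text{ for all } S\subseteq W,\ |S|\ge2\}.$$

Negative entries are allowed. Since $z\le 1$ on $Z_W$, this polyhedron contains no line. A set $S$ with $|S|\ge2$ is *tight* for $z$ if its constraint holds with equality. A point of $Z_W$ is a vertex exactly when the equations $d(E(S))=0$, taken over its tight sets, force $d=0$.

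**Proposition 1.** *Inequality (9) is valid for $\mathcal A$ if and only if $z^k\in Z_W$ for every $k\in K$.*

**Proof.** Let $k\in K$ and $\emptyset\ne S\subseteq W$. Let $F$ be a forest on $W$ with exactly one vertex of $S$ in each component. Denote by $T(k,S,F)$ the spanning tree obtained from $F$ by joining $k$ to $S$ and to all other vertices of $K$. Since $F$ has $|W|-|S|$ edges, the slack of (9) at this tree is

$$|S|-1-z^k(E(S)).\tag{10}$$

This proves necessity.

Conversely, let $T$ be a spanning tree, $S_k=N_T(k)\cap W$ and $K_0=\{k\in K:S_k\neq\emptyset\}$. The edges of $T$ that meet $W$ form a forest on $W\cup K_0$. Counting them gives

$$x(E(W))+\sum_{k\in K_0}(|S_k|-1)\le|W|-1.$$

Together with $z^k(E(S_k))\le|S_k|-1$ for $k\in K_0$, this yields (9). $\square$

The incidence vector of a spanning tree $\tau$ on $W$ is a vertex of $Z_W$. Indeed, the vertex set of each path of $\tau$ is tight, and these equations give $d_{ij}=0$ by induction on the distance from $i$ to $j$ in $\tau$. Choosing a spanning tree $\tau_k$ on $W$ for each $k$, we obtain the explicit inequalities

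$$x(E(W))+\sum_{k\in K}\sum_{ij\in\tau_k}y_{ikj}\le|W|-1.\tag{11}$$

The estimate used here at each $k$ is the one behind Hunter's bound on the probability of a union [12].

### 3.2 Facet Proofs

Write an affine function as

$$f=c+\sum a_{ij}x_{ij}+\sum b_{isj}y_{isj},$$

and let $f(F)$ be its value at a forest $F$. A tree, forest or star at which a function vanishes is a *root* of that function. Put $h=x(E)-(n-1)$.

As in [17], we determine coefficients by comparing trees that differ in a few edges. Attaching a new leaf $u$ to a vertex $s$ of a tree $T_0$ increases $f$ by

$$\phi_u(s,T_0)=a_{us}+\sum_{j\in N_{T_0}(s)}b_{jsu}.\tag{12}$$

**Lemma 1.** *Let $T_0$ be a tree on $V\setminus\{u,w\}$ and let $D\subseteq V\setminus\{u,w\}$. Suppose that $f$ vanishes on every tree obtained from $T_0$ by attaching $u$ and $w$ as leaves to vertices of $D$. Then $b_{usw}+b_{utw}=0$ for distinct $s,t\in D$. If $|D|\ge3$, then $b_{usw}=0$ for all $s\in D$.*

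**Proof.** Let $T_{st}$ have $u$ attached to $s$ and $w$ attached to $t$. Then

$$f(T_{st})=f(T_0)+\phi_u(s,T_0)+\phi_w(t,T_0)+[s=t]\,b_{usw}.$$

For $s\neq t$ we get $0=f(T_{ss})+f(T_{tt})-f(T_{st})-f(T_{ts})=b_{usw}+b_{utw}$. Three numbers whose pairwise sums vanish are all zero. $\square$

The next statement is Corollary 1 of [17] when $n\ge6$. We also need it for five vertices.

**Corollary 1.** *For $n\ge5$, every affine function that vanishes on all spanning trees is a multiple of $h$.*

**Proof.** Lemma 1 gives $b=0$. By (12), adjacent edges then have equal coefficients, so all edges do. Any spanning tree now determines $c$. $\square$

We use the usual facet tests. A valid inequality $g\ge0$, with $g$ not a multiple of $h$, defines a facet of $\mathcal A$ if and only if every affine function vanishing on its root trees lies in $\operatorname{span}(g,h)$. For a full dimensional polytope, $\operatorname{span}(g)$ replaces $\operatorname{span}(g,h)$. The necessity proofs use this observation:

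**(O)** If some $x_e$ has coefficient zero in both $f$ and $g$, then $f\in\operatorname{span}(g,h)$ only if $f$ is a multiple of $g$.

#### Inequalities on a star

Fix $v$ and let $N=V\setminus\{v\}$. An affine function $q$ of the variables $x_{vi},y_{ivj}$ is a quadratic function $q(S)$ of the star $S\subseteq N$. Products such as $x_{vi}(1-x_{vj})$ are understood to be linearized.

Every nonempty $S$ equals $N_T(v)$ for some spanning tree $T$, so $\mathcal B^v$ is a projection of $\mathcal A$. It is full dimensional. To see this, suppose $q$ vanishes on all nonempty sets. The identity $\sum_{S\subseteq M}(-1)^{|S|}q(S)=0$ for $|M|=3$ gives $q(\emptyset)=0$, and singletons and pairs then give $q=0$.

**Theorem 1.** *Let $G$ be complete with $n\ge6$, and let $g$ involve only the variables $x_{vi},y_{ivj}$ of one vertex $v$. Then $g\ge0$ defines a facet of $\mathcal A$ if and only if it defines a facet of $\mathcal B^v$ and is not a positive multiple of an inequality (4) or (5).*

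**Proof.** Suppose first that $g\ge0$ defines a facet of $\mathcal A$. By (O), every quadratic function vanishing on the nonempty root stars is a multiple of $g$. Hence $g\ge0$ defines a facet of $\mathcal B^v$.

A tree that is tight for (4) and contains $vi$ also contains $vj$, so it does not contain $ij$. Thus $y_{vij}$ vanishes on that face. A tree that is tight for (5) and contains $ij$ contains exactly one of $vi$ and $vj$. Thus $x_{ij}-y_{vij}-y_{vji}$ vanishes on that face. By (O), neither face is a facet.

For the converse, let $\mathcal R$ be the set of nonempty root stars of $g$. For distinct $i,j\in N$:

**(P)** Some member of $\mathcal R$ avoids both $i$ and $j$, and some member contains $i$ but not $j$.

Otherwise $(1-x_{vi})(1-x_{vj})$ or $x_{vi}(1-x_{vj})$ would vanish on $\mathcal R$. It would then be a positive multiple of $g$, which was excluded.

Let $f$ vanish on all root trees of $g$.

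*Step 1: $b_{isj}=0$ for distinct $i,s,j\in N$.* By (P), choose $S\in\mathcal R$ avoiding $i$ and $j$. Take a tree $T_0$ on $V\setminus\{i,j\}$ with $N_{T_0}(v)=S$. Attaching $i$ and $j$ to vertices of $D=N\setminus\{i,j\}$ leaves the star at $v$ unchanged. Since $|D|=n-3\ge3$, Lemma 1 applies.

*Step 2: the cost of attaching a leaf does not depend on the root star.* Fix $u\in N$ and $S\in\mathcal R$ with $u\notin S$. Take a tree on $V\setminus\{u\}$ with star $S$ at $v$. Attaching $u$ to any $j\in N\setminus\{u\}$ gives a root. By (12) and Step 1, the number

$$\lambda_u(S)=a_{uj}+[j\in S]\,b_{vju}\tag{13}$$

does not depend on $j$.

Suppose that $\lambda_u(S)\ne\lambda_u(S')$ for two such roots. By (13), $S$ and $S'$ disagree on every $j$, so they partition $N\setminus\{u\}$. A third root avoiding $u$ would agree with each of them on some $j$, forcing $\lambda_u(S)=\lambda_u(S')$. Hence there is no third root avoiding $u$.

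Choose distinct $j,l$ in the same part of the partition. Then $(1-x_{vu})(x_{vj}-x_{vl})$ vanishes on $\mathcal R$. It takes opposite signs at $\{j\}$ and $\{l\}$, so it is not a multiple of $g$. This contradicts the facet property for $\mathcal B^v$. We may therefore write $\lambda_u$ for $\lambda_u(S)$.

*Step 3: conclusion.* By (P), equation (13) occurs both with $j\notin S$ and with $j\in S$. Hence $a_{uj}=\lambda_u$ and $b_{vju}=0$. Since $\lambda_u=a_{uj}=\lambda_j$, all edges of $E(N)$ have a common coefficient $\lambda$. The function $f-\lambda h$ therefore involves only the variables of the star at $v$. It vanishes on $\mathcal R$, so it is a multiple of $g$. $\square$

Theorem 1 lets us import known facets of the Boolean quadric polytope.

**Corollary 2.** *Let $n\ge6$ and $M\subseteq N$ with $|M|\ge2$. Let $g\ge0$ define a facet of the Boolean quadric polytope on the edges $vi$, $i\in M$, other than those given by (4) and (5). If $g(\emptyset)>0$ or $M\ne N$, then $g\ge0$ defines a facet of $\mathcal A$.*

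**Proof.** By Padberg's lifting theorem, $g\ge0$ defines a facet of the Boolean quadric polytope on every superset of $M$. By Theorem 1, it suffices to show that a quadratic $q$ vanishing on the nonempty roots in $N$ vanishes on all roots. This is immediate if $g(\emptyset)>0$.

Otherwise $\emptyset$ is a root, and we may enlarge $M$ to $N\setminus\{l\}$ for some $l$. Write $q=q_0+x_{vl}\,\ell$, with $q_0$ quadratic and $\ell$ affine on $M$. For each root $S\subseteq M$, the set $S\cup\{l\}$ is a nonempty root, so $q_0(S)+\ell(S)=0$. If $S\neq\emptyset$, then also $q_0(S)=0$, and so $\ell(S)=0$.

Consequently, for each $i\in M$, the function $x_{vi}\ell$ vanishes on all roots and is a multiple of $g$. If that multiple is nonzero, every monomial of $g$ contains $x_{vi}$. This can happen for at most two indices. As $|M|\ge4$, there are distinct $i,j$ with $x_{vi}\ell=x_{vj}\ell=0$. Hence

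$$\ell(\emptyset)=\ell(\{i\})+\ell(\{j\})-\ell(\{i,j\})=0,$$

and $q(\emptyset)=q_0(\emptyset)=-\ell(\emptyset)=0$. $\square$

In particular, for $n\ge6$, inequality (6) defines a facet of $\mathcal A$ whenever $|M|\ge3$ and $1\le\alpha\le|M|-2$.

For $\alpha=1$, the restriction $|M|\ge3$ is necessary. With $|M|=2$, inequality (6) is (5), which is not a facet by Theorem 1. With $|M|=1$ it is $x_{vi}\le1$, the sum of (5) and $y_{ivj}\le x_{vj}$.

The last hypothesis of Corollary 2 cannot be dropped either. Let $n=6$ and $\ell=2x_{v1}+x_{v2}-x_{v3}-x_{v4}-x_{v5}$. Then $\ell(\ell-1)\ge0$ is a hypermetric facet of the Boolean quadric polytope [6]. It has only $14$ nonempty roots, whereas $\dim\mathcal B^v=15$.

#### Inequalities on a vertex subset

Let $V$ be partitioned into $W$ and $K$. A *$W$-function* is an affine function of the variables whose indices all lie in $W$. The following lemma is used for both remaining criteria.

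**Lemma 2.** *Let $n\ge5$, $W\neq\emptyset$ and $|K|\ge2$. Let $\mathcal T$ be a set of spanning trees and $\mathcal F$ a nonempty set of forests on $W$. Assume:*

1. *If a vertex of $K$ is a leaf of $T\in\mathcal T$, reattaching it to any other vertex gives a tree of $\mathcal T$.*
2. *For each $F\in\mathcal F$ and distinct $u,w\in K$, some $T\in\mathcal T$ has $T[W]=F$ and has $u,w$ as leaves.*
3. *For each $s\in W$, the incidence vectors of the sets $N_F(s)$, $F\in\mathcal F$, affinely span $\mathbb R^{W\setminus\{s\}}$.*
4. *If $|K|=2$, then for each labelling $K=\{u,w\}$, some $T\in\mathcal T$ has $u$ as a leaf and $|N_T(w)\cap W|\neq1$.*

*Then every affine function vanishing on $\mathcal T$ has the form*

$$f=\lambda h+f_W+\sum_{k\in K}\sum_{ij\in E(W)}b_{ikj}\,y_{ikj},\tag{14}$$

*where $f_W$ is a $W$-function.*

**Proof.** By conditions 1 and 2 and Lemma 1, $b_{usw}=0$ for all distinct $u,w\in K$ and all $s\notin\{u,w\}$.

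Fix distinct $u,w\in K$, a forest $F\in\mathcal F$, and $i,s\in W$. Take the tree from condition 2 and reattach $w$ to $i$. Comparing the attachments of $u$ to $w$ and to $s$ gives

$$a_{uw}+b_{iwu}=a_{us}+\sum_{j\in N_F(s)}b_{jsu}.$$

The left side does not depend on $F$. By condition 3, $b_{jsu}=0$ for all distinct $j,s\in W$. It follows that $a_{us}$ has a common value $\lambda_u$ for $s\in W$, and that $b_{iwu}=\lambda_u-a_{uw}$ for every $i\in W$.

Some tree of $\mathcal T$ has $u$ as a leaf and gives $w$ a number $\nu\neq1$ of neighbours in $W$. For $|K|=2$ this is condition 4. For $|K|\ge3$, reattach the leaf $w$ to a third vertex of $K$. In this tree, the same comparison gives

$$a_{uw}+\nu(\lambda_u-a_{uw})=\lambda_u.$$

Hence $a_{uw}=\lambda_u$ and $b_{iwu}=0$. By symmetry $\lambda_u=\lambda_w$, so all edges meeting $K$ have a common coefficient $\lambda$. We have also shown that every $b$-coefficient with an outer index in $K$ is zero. This is (14). $\square$

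Let $\mathcal P_W$ be the convex hull of all forests on $W$, in the variables indexed within $W$. The empty forest, the single edges and the two-edge paths show that it is full dimensional.

**Theorem 2.** *Let $G$ be complete, let $3\le|W|\le n-3$, and let $g$ be a $W$-function. Then $g\ge0$ defines a facet of $\mathcal A$ if and only if it defines a facet of $\mathcal P_W$ and every two vertices of $W$ lie in different components of some root forest of $g$.*

**Proof.** Every forest on $W$ is induced by a spanning tree: join any chosen $k\in K$ to one vertex of each component and to the rest of $K$. Thus $\mathcal P_W$ is a projection of $\mathcal A$, and (O) shows that the first condition is necessary. If $i$ and $j$ are connected in every root forest, then $y_{ikj}$ vanishes on every root tree, for each $k\in K$. By (O), the second condition is necessary too.

For sufficiency, apply Lemma 2 to the root trees $\mathcal T$ and the root forests $\mathcal F$. Condition 1 is clear, condition 2 follows from the construction above with $k\notin\{u,w\}$, and condition 4 is void.

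Suppose condition 3 fails at $s$. Then a nonzero affine function of the variables $x_{sj}$ vanishes on $\mathcal F$, so $g$ itself is such a function. It is nonconstant and nonnegative on the whole $0/1$ cube of these variables, and its roots minimize it there. Hence a variable $x_{sj}$ with nonzero coefficient has the same value $\varepsilon$ on all roots. For $l\in W\setminus\{s,j\}$, the function $y_{jsl}-\varepsilon x_{sl}$ then vanishes on $\mathcal F$ but is not a multiple of $g$. This is a contradiction.

Thus any $f$ vanishing on $\mathcal T$ has the form (14). Fix $ij\in E(W)$, distinct $k,w\in K$, and a root forest $F$ separating $i$ from $j$. Join $k$ to $i$. Join $w$ to one vertex in each component of $F$ not containing $i$, and to all of $K\setminus\{k,w\}$. Adding either $kw$ or $kj$ completes a root tree. By (14), the two values of $f$ differ by $b_{ikj}$, so $b_{ikj}=0$.

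Therefore $f=\lambda h+f_W$. The function $f_W$ vanishes on $\mathcal F$ and so is a multiple of $g$. $\square$

**Corollary 3.** *For $n\ge6$, the facets of $\mathcal A$ defined by inequalities on three vertices are exactly those given by $y_{ivj}\ge0$, (7) and (8).*

**Proof.** For $|W|=3$, the polytope $\mathcal P_W$ is a simplex with seven vertices. The slacks of the seven listed inequalities are the indicator functions of these vertices. Each pair of vertices of $W$ is separated by three forests, and each inequality has only one forest that is not a root. Theorem 2 applies. $\square$

Each exception in Theorem 1 is a sum of two of these facets. Inequality (4) is the sum of (7) and $-y_{vij}\le0$. Inequality (5) is the sum of (8) and $y_{vij}+y_{vji}\le x_{ij}$.

#### Lifted subtour elimination constraints

**Theorem 3.** *Let $G$ be complete with $n\ge6$, let $2\le|W|\le n-1$, and let $K=V\setminus W$.*

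*(a) Inequality (9) defines a facet of $\mathcal A$ if and only if every $z^k$ is a vertex of $Z_W$. For fixed $W$, different choices of $(z^k)_{k\in K}$ give different facets. In particular, all inequalities (11) define facets.*

*(b) Suppose $5\le|W|\le n-3$. Then every facet containing the face $x(E(W))=|W|-1$ is either one of those in (a), or a facet from Theorem 1 of the form $\sum_{ij\in E(W)}d_{ij}y_{ikj}\ge0$ for a single $k\in K$.*

**Proof of (a).** Let $g$ be the slack of (9). By Proposition 1, we may assume that all $z^k$ lie in $Z_W$. The proof of that proposition shows that, in a root tree, each set $N_T(k)\cap W$ with at least two elements is tight for $z^k$.

If $z^k$ is not a vertex, some $d\ne0$ satisfies $d(E(S))=0$ on all its tight sets. Then $\sum d_{ij}y_{ikj}$ vanishes on all root trees and is not a multiple of $g$. By (O), the face is not a facet.

Also by (O), two inequalities (9) for the same $W$ that define the same facet are proportional. Their $x$-coefficients agree, so they are equal.

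Now let every $z^k$ be a vertex.

*Case 1: $K=\{v\}$.* Here $p=g+h$ is the star function

$$p(S)=|S|-1-z^v(E(S)).$$

Its roots are the singletons and the tight sets. If a quadratic $q$ vanishes on them, then $q+q(\emptyset)p$ vanishes on them and on $\emptyset$. It therefore has the form $d(E(S))$, and $d=0$ because $z^v$ is a vertex. So $p\ge0$ defines a facet of $\mathcal B^v$. Since $p(\emptyset)<0$, it is neither (4) nor (5), and Theorem 1 applies.

*Case 2: $|K|\ge2$.* We check the conditions of Lemma 2 for the set $\mathcal T$ of root trees. Reattaching a leaf that belongs to $K$ does not change $g$, which gives condition 1.

For $|W|\ge3$, let $\mathcal F$ consist of the spanning trees on $W$. Attaching all of $K$ as leaves gives condition 2. The sets $N_F(s)$ range over all nonempty subsets of $W\setminus\{s\}$, which gives condition 3.

For $|W|=2$ we have $z^k=1$ and $|K|\ge4$. Let $\mathcal F$ contain both forests on $W$, so that condition 3 holds. Condition 2 holds as before for the one-edge forest. For the empty forest, use $T(k,W,\emptyset)$ with $k\notin\{u,w\}$.

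Finally, the vertex $z^w$ has a tight set $S$. By (10), a tree $T(w,S,F)$ gives condition 4.

Hence any $f$ vanishing on $\mathcal T$ has the form (14). Evaluating it at root trees gives two facts:

- **(A)** $f_W$ vanishes on every spanning tree on $W$.
- **(B)** If $z^k_{ij}=1$, then $f_W(F)=-b_{ikj}$ for every two-component forest $F$ on $W$ that separates $i$ from $j$.

For (B), use the tree $T(k,\{i,j\},F)$. We claim that, for some $\mu$,

$$f_W=\mu\bigl(|W|-1-x(E(W))\bigr).\tag{15}$$

*Case 2.1: $|W|=2$ or $|W|\ge5$.* The claim follows from (A), directly for $|W|=2$ and by Corollary 1 for $|W|\ge5$.

*Case 2.2: $|W|=3$.* A vertex of $Z_W$ has three tight sets, and the three pairs cannot all be tight. So each $z^k$ has exactly two entries equal to one.

Applying (B) to the two tight pairs of one $z^k$ shows that $f_W$ has a common value $\mu$ on the three one-edge forests. Then (B) gives $b_{ikj}=-\mu$ whenever $z^k_{ij}=1$.

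Choose distinct $k,w\in K$. Join $k$ to a tight pair of $z^k$, join $w$ to a different tight pair of $z^w$, and attach the rest of $K$ as leaves. This is a root tree with no edge inside $W$, so $f_W(\emptyset)=2\mu$. Thus (15) holds on all forests on $W$, and hence identically.

*Case 2.3: $W=\{1,2,3,4\}$.* A vertex of $Z_W$ has at least six tight sets, and only five subsets of $W$ have more than two elements. We may therefore assume $z^k_{12}=1$ for some $k$. In this case, let $c,a,b$ denote the coefficients of $f_W$. By (A) and Lemma 1, applied on $W$,

$$b_{isj}=-b_{itj}\qquad\text{whenever }\{i,j,s,t\}=W.\tag{16}$$

By (A) and (B), adding the edge $12$ changes $f_W$ by the same amount for each of the forests $\{13,34\}$, $\{14,34\}$ and $\{13,14\}$. Thus $b_{312}=b_{412}=b_{312}+b_{412}$, and both coefficients vanish. By symmetry, $b_{321}=b_{421}=0$. In view of (16), the only $b$-coefficients not yet known to vanish are $b_{132}=-b_{142}$ and $b_{314}=-b_{324}$.

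By (B), $f_W$ has the same value on

$$\{13,34\},\quad\{14,34\},\quad\{23,34\},\quad\{24,34\},\quad\{13,24\},\quad\{13,14\}.$$

The first five forests show that $a_{13},a_{14},a_{23},a_{24},a_{34}$ have a common value, say $-\mu$. The sixth then gives $b_{314}=0$.

Applying (A) to $\{13,23,34\}$ and $\{14,24,34\}$ gives $b_{132}=b_{142}$. So both vanish, and $c=3\mu$. Applying (A) to $\{12,13,34\}$ gives $a_{12}=-\mu$. This proves (15).

In all three cases, (14) and (15) give

$$f-\lambda h-\mu g=\sum_{k\in K}\sum_{ij\in E(W)}d^k_{ij}\,y_{ikj}$$

for some vectors $d^k$. Evaluating at $T(k,S,F)$, with $S$ tight for $z^k$, gives $d^k(E(S))=0$. Since $z^k$ is a vertex, $d^k=0$. Thus $f\in\operatorname{span}(g,h)$.

**Proof of (b).** Let $f\ge0$ define such a facet. Apply Lemma 2 with $\mathcal T$ the trees for which $T[W]$ is connected and $\mathcal F$ the spanning trees on $W$. Conditions 1–3 hold as above, and condition 4 is void. So $f$ has the form (14), and Corollary 1 gives (15). We may take $\lambda=0$.

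Join the two components of a two-component forest on $W$ by a path with two inner vertices in $K$, and attach the rest of $K$ as leaves. The value of $f$ at this tree is $\mu$, so $\mu\ge0$.

If $\mu>0$, the inequality is a positive multiple of (9), and (a) applies. If $\mu=0$, the trees $T(k,S,F)$ show that each summand $f_k=\sum_{ij\in E(W)}b_{ikj}y_{ikj}$ is nonnegative on $\mathcal A$. Each $f_k$ therefore vanishes on the facet, and any nonzero $f_k$ defines it. $\square$

We can now identify the facets implied by the star reformulation.

**Corollary 4.** *For $n\ge6$, a facet defining inequality of $\mathcal A$ is valid for $P^{\rm STAR}$ if and only if its facet is one of those in Theorem 1.*

**Proof.** The inequalities of Theorem 1 are valid for $P^{\rm STAR}$. Conversely, $P^{\rm STAR}$ is described by (1), the SECs and the facet inequalities of the polytopes $\mathcal B^v$. All of these are valid for $\mathcal A$. By Farkas' lemma, a facet of $\mathcal A$ implied by this system is defined by one of its inequalities. An SEC is (9) with all $z^k=0$, and $0$ is not a vertex of $Z_W$. By Theorem 3, no SEC defines a facet. Only the star inequalities remain. $\square$

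### 3.3 The number of facets

We use two published results. First, a $d$-dimensional $0/1$ polytope has $O((d-2)!)$ facets [11].

The second is the clique-web theorem of Deza and Laurent [5, 6]. Let $L$ be the disjoint union of a cyclically ordered set $C$ and a set $Q$, where $|Q|\ge2$ and $|C|-|Q|=2r+1$ for an integer $r\ge0$. Give each pair in $L$ a weight $\omega$ as follows:

- $\omega=-1$ between $C$ and $Q$;
- $\omega=0$ on pairs of $C$ at cyclic distance at most $r$;
- $\omega=1$ on all other pairs.

Then $\omega(\delta(S))\le0$ for all $S\subseteq L$, and this inequality defines a facet of the cut polytope on $L$.

The proof below also uses the greedy vertices of a submodular polyhedron [7]. For $0/1$ polytopes constructed specifically to have superexponentially many facets, see [2, 4].

**Theorem 4.** *Let $G$ be complete with $n\ge36$, and let $m=\lfloor n/18\rfloor$. At least $(m+1)^{36m^3}$ facets of $\mathcal A$ have the form (9). Consequently $\mathcal A$ has $2^{\Theta(n^3\log n)}$ facets, while only $2^{O(n^2\log n)}$ of them are implied by $P^{\rm STAR}$.*

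**Proof.** The upper bounds follow from [11] and Corollary 4, since $\dim\mathcal A=O(n^3)$ and $\dim\mathcal B^v=O(n^2)$. For the lower bound, we construct many vertices of a polyhedron $Z_W$.

*Step 1: a vertex with a positive bipartite block.* Take $C=\{1,\dots,4m-2\}$, $|Q|=2m-1$ and $r=m-1$. Put $I=\{1,\dots,m\}$ and $J=\{2m,\dots,3m-1\}$. The weight $\omega$ is zero inside $I$ and inside $J$, and one between them. The weights at each vertex of $C$ sum to zero, so $\omega(\delta(I))=0$.

Fix $o\in Q$ and define

$$\psi(S)=-\omega\bigl(\delta(S\,\triangle\, I)\bigr),\qquad S\subseteq L\setminus\{o\}.$$

This is a nonnegative quadratic function with $\psi(\emptyset)=0$. Its quadratic coefficients are zero inside $I$ and inside $J$, and $-2$ between them. The quadratic functions of $S$ are exactly the affine functions of the cut vector of $S\triangle I$. By the clique-web theorem, every quadratic vanishing on the roots of $\psi$ is therefore a multiple of $\psi$.

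Assign to $z\in\mathbb R^{E(L)}$ the slack function

$$S\longmapsto |S|-z\bigl(E(S\cup\{o\})\bigr)=\sum_{i\in S}(1-z_{oi})-z(E(S)).$$

This is an affine bijection onto the quadratics on $L\setminus\{o\}$ that vanish at $\emptyset$. Let $z(t)$ correspond to $t\psi$.

For $t\ge0$, the vector $z(t)$ satisfies all constraints of $Z_L$ for sets containing $o$. The other constraints are strict at $t=0$. For $i\in I$ and $j\in J$ we have $z(t)_{ij}=2t$, so $z(t)\notin Z_L$ when $t>1/2$. Let $\hat t>0$ be the largest feasible value, and put $\hat z=z(\hat t)$.

The equations of the sets $S\cup\{o\}$ with $\psi(S)=0$ define the line $\{z(t):t\in\mathbb R\}$. By maximality, some set avoiding $o$ is tight at $\hat t$, and its equation fixes $t$. Hence $\hat z$ is a vertex of $Z_L$. It is zero inside $I$ and inside $J$, and equals $2\hat t$ between them.

*Step 2: many extensions.* Let $W=L\cup R$, where $R$ consists of $6m$ further vertices. For each $\rho\in R$ and $i\in I$, choose $\nu(\rho,i)\in\{0,\dots,m\}$. Take a linear order $\prec_\rho$ on $I\cup J$ in which exactly $\nu(\rho,i)$ elements of $J$ precede $i$. Define $z=\hat z$ on $E(L)$ and

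$$z_{\rho i}=1-\sum_{j\prec_\rho i}\hat z_{ij},\qquad \rho\in R,\ i\in I\cup J.$$

Give all remaining edges a value so negative that every constraint containing one of them holds.

The constraints for subsets of $L$ hold as well. The only sets left to check are $S\cup\{\rho\}$ with $S\subseteq I\cup J$. For these,

$$z\bigl(E(S\cup\{\rho\})\bigr)=|S|-\sum_{i\in S}\ \sum_{j\prec_\rho i,\ j\notin S}\hat z_{ij}\le|S|,$$

with equality when $S$ is an initial segment of $\prec_\rho$. Thus $z\in Z_W$.

The smallest face of $Z_W$ containing $z$ has a vertex, because $Z_W$ contains no line. This vertex agrees with $z$ on $E(L)$, since $\hat z$ is a vertex of $Z_L$. By the equations of the initial segments, it also agrees with $z$ on the edges $\rho i$ with $i\in I\cup J$. For $i\in I$ we have $z_{\rho i}=1-2\hat t\,\nu(\rho,i)$, so different choices of $\nu$ give different vertices.

Hence $Z_W$ has at least $(m+1)^{6m^2}$ vertices. Since $|W|=12m-3$, we have $|K|\ge6m$. By Theorem 3(a), independent choices for the vertices of $K$ give at least $(m+1)^{36m^3}$ distinct facets. $\square$

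## 4 Separation procedures

For fixed $W$, a most violated inequality (11) is found by computing, for each $k\in K$, a maximum spanning tree on $W$ with weights $y_{ikj}$. To handle all sets $W$ at once, we extend Martin's formulation of the spanning tree polytope [14] by splitting each star according to the parent of its centre.

For each $r\in V$, introduce a separate copy of the nonnegative variables $\pi_{kp}$, $\xi^p_{ki}$ and $\eta^p_{ikj}=\eta^p_{jki}$, where $p,i,j\neq k$ and $i\neq j$. Require

$$\pi_{rp}=0,\qquad \pi_{kp}+\pi_{pk}=x_{kp},\tag{17}$$

and, for $k\ne r$,

$$\sum_p\pi_{kp}=1,\quad \sum_p\xi^p_{ki}=x_{ki},\quad \xi^p_{kp}=\pi_{kp},\quad \sum_p\eta^p_{ikj}=y_{ikj},\quad \eta^p_{ikj}\le\xi^p_{ki}.\tag{18}$$

**Proposition 2.** *System (17)–(18) has size $O(n^5)$. Its projection onto $(x,y)$ contains $\mathcal A$ and satisfies every inequality (11).*

**Proof.** Each variable and constraint has at most five indices, including $r$. Given a spanning tree, orient it towards $r$ and let $\pi_{kp}$ indicate that $p$ is the parent of $k$. Setting $\xi^p_{ki}=\pi_{kp}x_{ki}$ and $\eta^p_{ikj}=\pi_{kp}y_{ikj}$ satisfies the system.

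Now take any solution and an inequality (11), and use the copy for some $r\in W$. Fix $k\in K$ and $p\neq k$. Orient $\tau_k$ towards $p$ if $p\in W$, and towards any vertex otherwise. Bounding the variable $\eta$ of each edge by the variable $\xi$ of its tail gives

$$\sum_{ij\in\tau_k}\eta^p_{ikj}\le\sum_{i\in W}\xi^p_{ki}-[p\in W]\,\pi_{kp}.$$

Summing over $p$ yields

$$\sum_{ij\in\tau_k}y_{ikj}\le\sum_{i\in W}(x_{ki}-\pi_{ki})=\sum_{i\in W}\pi_{ik}.$$

Also, $x(E(W))$ is the sum of $\pi_{ij}$ over ordered pairs of distinct vertices of $W$. The left side of (11) is therefore at most $\sum_{i\in W}\sum_p\pi_{ip}=|W|-1$. $\square$

Given a rational point, linear programming thus does one of two things in polynomial time. It certifies that all inequalities (11) hold, or it returns a violated valid inequality for $\mathcal A$. The returned inequality need not have the form (11).

## 5 Conclusions

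For complete graphs with at least six vertices, we characterized the AQMSTP facets implied by the star reformulation with nonempty stars, those supported on $3$ to $n-3$ vertices, and those obtained from the liftings (9). Both facet theorems of [17] follow as special cases, once the clique inequalities are restricted to at least three edges. The lifted SECs determine the order of the logarithm of the number of facets, and they show that the star reformulation implies a vanishing fraction of the facets as $n$ grows.

The criteria reduce facet questions for $\mathcal A$ to the smaller polyhedra $\mathcal B^v$, $\mathcal P_W$ and $Z_W$; they do not list the facets or vertices of those polyhedra. We classified all facets containing an SEC face only for $5\le|W|\le n-3$. The effect of inequalities (11) in a branch-and-cut algorithm remains to be tested.
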